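# Critical accuracy of the data in nonstationary value iteration with risk-sensitive average criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonstationary value iteration, combined with the risk-sensitive Schweitzer transformation, for Markov decision chains with a finite or denumerable state space, compact action sets, and bounded costs. Step $n$ uses approximate data, which change the one-step dynamic programming values by at most $\varepsilon_n$, where $\{\varepsilon_n\}$ is nonincreasing. We determine how fast $\varepsilon_n$ must vanish when no communication condition is imposed and the optimality equation has a bounded solution. For a risk-averse controller, the estimates of the optimal average cost and the costs of the greedy policies converge in every such model if and only if $\varepsilon_n=o(n^{-1/2})$. For a risk-seeking controller, they do so if and only if $\varepsilon_n=o((\log n)^{-2})$. Both thresholds follow from error bounds of optimal order that do not involve the number of states. The gain in the risk-seeking case comes from a monotonicity formula for the iterates. At the same accuracy, this formula also gives convergence of the risk-seeking cost estimates without an optimality equation, at every state where the optimal finite-horizon averages have a limit.

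*Keywords:* Nonstationary value iteration; Schweitzer's transformation; inexact data; monotonicity formula; ratio limit theorem

2020 Mathematics Subject Classification: Primary 90C40; 93E20. Secondary 47J26

## 1. Introduction

This paper is about Markov decision processes (MDPs) whose cost function and transition law are known only through a sequence of approximations. The controller has a constant risk sensitivity $\lambda\neq0$ and minimizes the long-run risk-sensitive average cost. Nonstationary value iteration, which goes back to Federgruen and Schweitzer (1981), performs one dynamic programming step with each approximation. Cavazos-Cadena and Montes-de-Oca (2005) combined it with their multiplicative version of Schweitzer's transformation (see Schweitzer (1971) and Cavazos-Cadena and Montes-de-Oca (2003)). For $\lambda>0$ and a finite state space that is a communicating class under each stationary policy, they proved convergence however slowly the data converge.

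Their proof rests on a Birkhoff contraction coefficient that depends on the model. We ask how much error the transformation can absorb by itself, with no help from the communication structure. The answer depends on the sign of $\lambda$. In the class of finite or denumerable models whose optimality equation has a bounded solution, the critical size of the $n$th error is $n^{-1/2}$ if $\lambda>0$ and $(\log n)^{-2}$ if $\lambda<0$ (Theorem 3.1). We also find the worst-case order of the error after $n$ steps (Theorem 3.2). For $\lambda<0$ we obtain a convergence result that needs no optimality equation and covers state-dependent optimal costs (Theorem 3.3).

The closest earlier results concern the *additive* Schweitzer transformation, that is, the Krasnosel'skii–Mann iteration. With exact data, its residual is $O(D/\sqrt n)$ in every normed space, where $D$ is the initial distance to a solution (Baillon and Bruck (1996), Cominetti *et al.* (2014)). Bravo *et al.* (2019) allowed errors of order $n^{-a}$, $\frac12\le a<1$, and obtained a residual of order $n^{1/2-a}$ under a boundedness assumption. Lee and Ryu (2025) treat risk-neutral MDPs with exact data, including faster anchored schemes. These results do not apply to the multiplicative transformation, which averages exponentials of the value functions. For that averaging, Lins (2023) proved convergence in finite dimensions with exact data whenever a solution exists. Bounds for damped iterations in irreducible games, with constants depending on the game, are given by Akian *et al.* (2023). We show that the multiplicative transformation always obeys a bound of Baillon–Bruck type, and that for $\lambda<0$ it tolerates much larger errors than the additive one does.

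The arguments use three tools.

(a) The first is a monotonicity formula, valid when $\lambda<0$. It is a discrete, controlled analogue of the inequality of Li and Yau (1986), and it leads to a ratio limit theorem in the spirit of Kingman and Orey (1964). We apply it on dyadic time scales, as in Zygmund (1945).

(b) The second is a maximum principle for pairs of times. It combines the expansion of the iterates used by Baillon and Bruck with a concave barrier of the kind used by Ishii and Lions (1990).

(c) The third is an explicit construction of unfavorable data. Its use of many time scales is inspired by Khanin *et al.* (2005), who showed that a bounded potential can accelerate Lagrangian minimizers to logarithmically large velocities.

Section 2 describes the model, and Section 3 states the results. Section 4 develops tools (a) and (b), which are used in Section 5 to prove the positive results. The lower bounds are proved in Section 6.

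We write $\mathbb N=\{0,1,\dots\}$, $\mathcal B(S)$ for the bounded real functions on $S$, and $\|\cdot\|$ for the supremum norm. Operations on functions, and inequalities between them, are pointwise.

## 2. Decision model

Let $M=\langle S,A,C,P\rangle$ be an MDP with state space $S$, admissible action sets $A(x)$, cost function $C$, and transition law $P=[p_{x,y}(\cdot)]$. The following condition is always in force.

**Assumption 2.1.** *The set $S$ is finite or denumerable, each $A(x)$ is a nonempty compact metric space, $C$ is bounded, and the functions $C(x,\cdot)$ and $p_{x,y}(\cdot)$ are continuous.*

**Definition 2.1.** (*Performance index.*) Fix $\lambda\ne0$. The average cost of a possibly history-dependent policy $\pi$ at state $x$ is
$$J(\pi,x):=\limsup_{n\to\infty}\frac1{\lambda n}\log \mathrm E^\pi_x\Big[\exp\Big(\lambda\sum_{t=0}^{n-1}C(X_t,A_t)\Big)\Big],$$
and $J^*(x):=\inf_\pi J(\pi,x)$. The controller is *risk-averse* if $\lambda>0$ and *risk-seeking* if $\lambda<0$.

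For $V\in\mathcal B(S)$, put
$$QV(x,a):=C(x,a)+\frac1\lambda\log\sum_{y\in S}p_{x,y}(a)\mathrm e^{\lambda V(y)},\qquad TV(x):=\min_{a\in A(x)}QV(x,a).$$
The minimum is attained, because $QV(x,\cdot)$ is continuous by Scheffé's lemma. The operator $T$ is monotone and commutes with the addition of constants, so it is nonexpansive in $\|\cdot\|$. The optimal $n$-stage cost is $T^n0$.

The next condition is used only where it is mentioned.

**Assumption 2.2.** *There exist $g\in\mathbb R$ and $h\in\mathcal B(S)$ satisfying the optimality equation $g+h=Th$.*

This assumption implies that $J^*(\cdot)=g$. It holds for the models studied by Cavazos-Cadena and Montes-de-Oca (2005); see their Lemma 2.1. We also use a standard fact, obtained by iteration: for $V\in\mathcal B(S)$ and a stationary policy $f$,
$$QV(x,f(x))\le V(x)+c\ \text{ for all }x\quad\Longrightarrow\quad J(f,\cdot)\le c. \tag{2.1}$$

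### 2.1. The problem

At step $n$ the controller knows data $(C_n,P_n)$ that satisfy Assumption 2.1, with associated operators $Q_n$ and $T_n$. We seek the weakest requirement on the accuracy of these data under which value iteration recovers $g$, and produces asymptotically optimal stationary policies, in every model satisfying Assumptions 2.1 and 2.2.

## 3. Transformed iteration and main results

**Definition 3.1.** Fix $\alpha\in(0,1)$ and a seed $V_0\in\mathcal B(S)$. For $n\in\mathbb N$, define $V_{n+1}$ by
$$\mathrm e^{\lambda V_{n+1}}=\alpha\,\mathrm e^{\lambda V_n}+(1-\alpha)\,\mathrm e^{\lambda T_nV_n}. \tag{3.1}$$
The $n$th *cost estimate* is the function
$$g_n:=T_nV_n-V_n=\frac1\lambda\log\frac{\mathrm e^{\lambda(V_{n+1}-V_n)}-\alpha}{1-\alpha}. \tag{3.2}$$
A stationary policy $\psi_n$ is *greedy* if $\psi_n(x)$ minimizes $Q_nV_n(x,\cdot)$ for every $x$.

Up to a shift of the index, this is the algorithm of Cavazos-Cadena and Montes-de-Oca (2005). Their estimate of $g$ is the value of $g_n$ at a fixed reference state.

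**Definition 3.2.** Let $\{\varepsilon_n\}$ be a nonincreasing sequence of nonnegative numbers. The data have *accuracy* $\{\varepsilon_n\}$ if
$$\|Q_nV_n-QV_n\|\le\varepsilon_n,\qquad n\in\mathbb N. \tag{3.3}$$

**Remark 3.1.** With the convention $0/0=1$, condition (3.3) holds whenever
$$\|C_n-C\|+|\lambda|^{-1}\sup_{x,y,a}\big|\log\big(p^n_{x,y}(a)/p_{x,y}(a)\big)\big|\le\varepsilon_n .$$
Absolute errors in the transition probabilities are covered only in so far as they imply (3.3). In the setting of Cavazos-Cadena and Montes-de-Oca (2005) they do, with some $\varepsilon_n\to0$, by Lemma 5.3 of that paper.

**Theorem 3.1.** *Fix $\lambda\neq0$, $\alpha\in(0,1)$, and a nonincreasing sequence $\varepsilon_n\geq0$. The following assertions are equivalent.*

(a) *Either $\lambda>0$ and $\varepsilon_n\sqrt n\to0$, or $\lambda<0$ and $\varepsilon_n(\log n)^2\to0$.*

(b) *For every model satisfying Assumptions 2.1 and 2.2, every seed, and all data of accuracy $\{\varepsilon_n\}$, we have $\|g_n-g\|\to0$.*

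(c) *For all such models, seeds, and data, and all greedy policies, we have $\|J(\psi_n,\cdot)-g\|\to0$.*

*If (a) fails, then $g_n(0)\not\to g$ in a model with $S=\mathbb Z$ that is irreducible under every stationary policy, with $V_0=h$, $P_n=P$, and $\|C_n-C\|\le\varepsilon_n$.*

To state the quantitative version, define for $\Delta\ge0$ and $n\geq1$
$$B_\lambda(\Delta,n):=\begin{cases}\Delta/\sqrt n,&\lambda>0,\\[2pt] \sqrt{\Delta/n}\,\log(1+\sqrt\Delta),&\lambda<0.\end{cases}$$

**Theorem 3.2.** (i) *Suppose that Assumptions 2.1 and 2.2 hold and that the data have accuracy $\{\varepsilon_n\}$. Put*
$$\beta:=\frac{\alpha}{\alpha+(1-\alpha)\mathrm e^{\lambda g}},\qquad \Delta_n:=|\lambda|\Big(\|V_0-h\|+\sum_{k=0}^n\varepsilon_k\Big).$$
*There is a constant $K$, depending only on $\beta$, such that*
$$|\lambda|\,\|g_n-g\|\le K B_\lambda(\Delta_n,n)\qquad\text{whenever } B_\lambda(\Delta_n,n)\le1/K .$$

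(ii) *There is a constant $\kappa>0$, depending only on $\alpha$, with the following property. For all $\lambda\ne0$, $n\ge4$, and $\varepsilon>0$, there is a finite model with $g=0$ and $h=0$, irreducible under every stationary policy, and there are data with $P_k=P$ and $\|C_k-C\|\le\varepsilon$, such that the seed $V_0=0$ gives*
$$|\lambda|\,\|g_n-g\|\ge\kappa\min\{1,B_\lambda(n|\lambda|\varepsilon,n)\}.$$

Thus, for fixed $\lambda$, persistent errors of a small size $\varepsilon$ can produce an error of order one after about $\varepsilon^{-2}$ steps if $\lambda>0$. If $\lambda<0$, the number of steps needed is exponential in $\varepsilon^{-1/2}$.

The last theorem does not use Assumption 2.2.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds and that $\lambda<0$. Let $V_0\in\mathcal B(S)$ and $x\in S$ be arbitrary.*

(i) *If the data are exact, then the sequence $n\big[1-\alpha\mathrm e^{-\lambda(V_n(x)-V_{n-1}(x))}\big]$, $n\ge1$, is nondecreasing.*

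(ii) *Let the data have accuracy $\varepsilon_n=o((\log n)^{-2})$. If the limit $\gamma(x):=\lim_n T^n0(x)/n$ exists, then $g_n(x)\to\gamma(x)$.*

(iii) *If $S$ is finite and the accuracy is as in (ii), then $g_n(x)\to J^*(x)$.*

## 4. Technical preliminaries

Put $\delta_n:=|\lambda|\varepsilon_n$ and $v_n:=\mathrm e^{\lambda V_n}$. Define the operators $F$ and $\Phi$ by
$$F(\mathrm e^{\lambda V}):=\mathrm e^{\lambda TV},\qquad \Phi v:=\alpha v+(1-\alpha)Fv .$$
The value $Fv(x)$ is the minimum (if $\lambda>0$) or the maximum (if $\lambda<0$) over $a$ of $\mathrm e^{\lambda C(x,a)}\sum_yp_{x,y}(a)v(y)$. Hence $F$ is monotone and positively homogeneous, and it is *subadditive when $\lambda<0$*.

By (3.1) and (3.3), we have $\mathrm e^{-\delta_n}\Phi v_n\le v_{n+1}\le \mathrm e^{\delta_n}\Phi v_n$. Therefore
$$\|\log v_{j+k}-\log\Phi^kv_j\|\le\delta_j+\dots+\delta_{j+k-1}. \tag{4.1}$$

We measure the increments of the iteration through the ratios
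$$s_n:=\frac{\alpha v_n}{v_{n+1}}=\frac{\alpha}{\alpha+(1-\alpha)\mathrm e^{\lambda g_n}}\in(0,1). \tag{4.2}$$
For an interval of integers $I=[j,j+k)$, of length $|I|=k$, their geometric mean is
$$s(I):=\alpha\,(v_j/v_{j+k})^{1/k}.$$
The corresponding quantities for an exact iteration $v^\circ_n=\Phi^nv^\circ_0$ are denoted by $s^\circ_n$ and $s^\circ(I)$.

The first lemma is the monotonicity formula.

**Lemma 4.1.** *Let $\lambda<0$. For every exact iteration, $(n+1)(1-s^\circ_n)$ is nondecreasing in $n\in\mathbb N$ at each state. Consequently,*
$$s^\circ_j\le s^\circ_i+\frac{j-i}{j+1},\qquad 0\le i\le j. \tag{4.3}$$

*Proof.* Put $E:=\alpha^{-1}(1-\alpha)F$, $w_n:=\alpha^{-n}v^\circ_n$, and $y_n:=Ew_n>0$, so that $w_{n+1}=w_n+y_n$. For $n\ge1$, define the functions
$$a_n:=n\Big(1-\frac{w_{n-1}}{w_n}\Big)=\frac{ny_{n-1}}{w_n}\in(0,n),\qquad b_n:=n\Big(1-\frac{y_{n-1}}{y_n}\Big).$$
We must show that $a_n\le a_{n+1}$.

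We first claim that
$$a_n\le a_{n+1}\text{ on }S\quad\Longrightarrow\quad b_n\le b_{n+1}\text{ on }S. \tag{4.4}$$
The inequality $a_n\le a_{n+1}$ is equivalent to $(n+1)w_n^2\le w_{n+1}(w_n+nw_{n-1})$. By the inequality between the arithmetic and geometric means, this is equivalent to
$$\big(2(n+1)-t^{-1}\big)w_n\le(n+1)t\,w_{n+1}+nt^{-1}w_{n-1}\qquad\text{for all }t>0.$$
If these inequalities hold on $S$, they also hold with $y$ in place of $w$. This is trivial when the coefficient on the left is nonpositive. Otherwise it follows on applying $E$, which is monotone, homogeneous, and subadditive. This proves (4.4).

Next, the relations $y_{n-1}=a_nw_n/n$ and $w_n/w_{n+1}=1-a_{n+1}/(n+1)$ give
$$n-b_n=\frac{a_n}{a_{n+1}}(n+1-a_{n+1})=(n+1)\frac{a_n}{a_{n+1}}-a_n. \tag{4.5}$$

We now prove by induction that $b_n\ge a_n-1$ on $S$. For $n=1$, we have $w_1\ge w_0$, so $y_1\ge y_0$ and $b_1\ge0>a_1-1$. Suppose that $b_n\ge a_n-1$. The last expression in (4.5) gives $a_n\le a_{n+1}$. The middle expression then gives $b_n\ge a_{n+1}-1$, and (4.4) yields $b_{n+1}\ge a_{n+1}-1$. This completes the induction, and it shows that $a_n\le a_{n+1}$ for every $n$.

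Finally, $1-s^\circ_j\ge\frac{i+1}{j+1}(1-s^\circ_i)$ implies (4.3). ∎

The second lemma compares the nonstationary iteration with an exact one, at the price of a logarithm.

**Lemma 4.2.** *Let $\lambda<0$, $W\in\mathcal B(S)$, and $v^\circ_j=\Phi^j\mathrm e^{\lambda W}$. Suppose that $\Delta>0$ and the integers $n\geq1$ and $m\ge2$ satisfy*
$$|\lambda|\,\|V_0-W\|+\sum_{k=0}^n\delta_k\le\Delta\le\frac n{4m^2}.$$
*Then, at each state and for every nonempty interval of integers $I\subset[n/2,n]$,*
$$\min_{n/4\le j\le2n}s^\circ_j-e(I)\le s(I)\le\max_{n/4\le j\le2n}s^\circ_j+e(I),\qquad e(I):=\frac{10}m\Big(1+\log_2^+\frac n{m|I|}\Big).$$

*Proof.* Since $\{\delta_k\}$ is nonincreasing, $\delta_i\le4\Delta/n\le m^{-2}$ for $i\ge n/4$. We will use the inequality $|s-s'|\le|\log s-\log s'|$, valid for $s,s'\in(0,1]$.

*Step 1.* Let $I'=[j,j+k)$ and $I''=[j+k,j+2k)$, where $j-mk\ge n/4$. We claim that
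$$s(I'')\le s(I')+10/m. \tag{4.6}$$
Start an auxiliary exact iteration from $v_{j-mk}$ at time $j-mk$. By (4.3), each of its ratios on $I''$ exceeds each of its ratios on $I'$ by at most $2/m$. The same therefore holds for their geometric means. By (4.1), up to time $j+2k$ the logarithms of the auxiliary and the actual iterates differ by at most $(m+2)k/m^2\le2k/m$. Passing to the actual iteration thus changes each of the two geometric means by at most $4/m$. This proves (4.6).

*Step 2.* Let $L$ be the least element of $\mathbb N$ with $2^L|I|\ge n/(8m)$. Then $L\le\log_2^+(n/(m|I|))$. Let $I^+$ be obtained from $I$ by doubling its length $L$ times to the right, and $I^-$ by doubling it $L$ times to the left.

Each doubling joins two adjacent intervals of a common length $k<n/(8m)$, the first of which starts at some $j\ge n/2-2k$. Hence $j-mk\ge n/2-2mk\ge n/4$, and (4.6) applies. The geometric mean over the union lies between the geometric means over its two halves. Therefore
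$$s(I^+)-10L/m\le s(I)\le s(I^-)+10L/m .$$

The endpoints of $I^\pm$ lie in $[n/4,2n]$. By (4.1), $\|\log v_j-\log v^\circ_j\|\le2\Delta$ for $j\le2n$. It follows that
$$|s(I^\pm)-s^\circ(I^\pm)|\le\frac{4\Delta}{|I^\pm|}\le\frac{32m\Delta}n\le\frac8m .$$
Since $s^\circ(I^\pm)$ lies between the minimum and the maximum in the statement, the proof is complete. ∎

The third lemma holds for both signs of $\lambda$. Under Assumption 2.2, define $\tilde g$ by $\mathrm e^{\lambda\tilde g}=\alpha+(1-\alpha)\mathrm e^{\lambda g}$, and set
$$u_j:=\lambda(V_j-h-j\tilde g),\qquad z_j:=\lambda(T_jV_j-g-h-j\tilde g).$$
Then (3.1) and (3.2) become
$$\mathrm e^{u_{j+1}}=\beta \mathrm e^{u_j}+(1-\beta)\mathrm e^{z_j},\qquad z_j-u_j=\lambda(g_j-g). \tag{4.7}$$
Since $T$ is nonexpansive and commutes with the addition of constants,
$$\|z_i-z_j\|\le\|u_i-u_j\|+\delta_i+\delta_j. \tag{4.8}$$
Likewise, $Th=g+h$ gives $\|z_j\|\le\|u_j\|+\delta_j$. By (4.7) and induction,
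$$\|u_j\|\le\Delta_n\quad(j\le n+1),\qquad\|z_j\|\le\Delta_n\quad(j\le n). \tag{4.9}$$

The lemma turns a bound on long increments into a bound on a single increment.

**Lemma 4.3.** *Under Assumption 2.2, there are constants $r>0$ and $K_1\ge1$, depending only on $\beta$, with the following property. Let $n,\ell\ge1$ be integers and let $\rho\ge0$. Put $\mu:=4\Delta_n/n$ and $\nu:=K_1\mu$. Suppose that $\rho+\nu\ell\le r$ and that*
$$\|u_i-u_j\|\le\rho\,(i-j)\qquad\text{whenever } j\ge n/2 \text{ and } j+\ell<i\le n+1. \tag{4.10}$$
*Then $\|u_{n+1}-u_n\|\le\rho+\nu\ell$.*

*Proof.* We may assume that $\Delta_n>0$. Define $r$ by $\beta\mathrm e^{3r}=1$; the constant $K_1$ is chosen below. Consider the concave sequence
$$\omega(k):=\rho k+\nu\sum_{t=0}^{k-1}(\ell-t)^+,\qquad k\in\mathbb N,$$
and put
$$c:=\max_{0\le j<i\le n+1}\big\{\|u_i-u_j\|-\omega(i-j)-\mu(n-j)\big\}.$$
Since $\omega(1)=\rho+\nu\ell$, it suffices to show that $c\le0$.

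Suppose that $c>0$. Let $(i,j)$ attain the maximum, and write
$$k:=i-j,\qquad d:=\|u_i-u_j\|,\qquad p:=\omega(k)-\omega(k-1).$$
By (4.9), $j>n/2$, and then (4.10) forces $k\le\ell$. Hence $\omega(k+1)=\omega(k)+p-\nu$. Also, $d\ge\omega(k)\ge pk$, and $p,\mu,\nu\in[0,r]$.

Set $z_t:=u_0$ for $t<0$. For all integers $j'<i'\le n$,
$$\|z_{i'}-z_{j'}\|\le c+\omega(i'-j')+\mu(n-j'+1).$$
For $j'\ge n/2$ this follows from (4.8), because $\delta_{i'}\le\delta_{j'}\le\mu/2$. For $j'<n/2$ it follows from (4.9), because $2\Delta_n\le\mu(n-j')$. By the concavity of $\omega$ we obtain, for integers $0\le a<k$ and $b\ge0$,
$$\|z_{i-1-a}-z_{j-1-b}\|\le d+p(b-a)+\zeta_{a,b},\qquad \zeta_{a,b}:=\mu(b+2)-\nu\mathbf 1\{a=0,\,b=1\}. \tag{4.11}$$

Iteration of (4.7) gives
$$\mathrm e^{u_j}=\sum_{b\ge0}(1-\beta)\beta^b\mathrm e^{z_{j-1-b}},\qquad \mathrm e^{u_i}=\beta^k\mathrm e^{u_j}+\sum_{a=0}^{k-1}(1-\beta)\beta^a\mathrm e^{z_{i-1-a}}. \tag{4.12}$$
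Fix $\sigma\in\{-1,1\}$, and define
$$Z:=\sum_{b\ge0}(1-\beta)\beta^b\mathrm e^{-\sigma pb},\qquad\theta_b:=Z^{-1}(1-\beta)\beta^b\mathrm e^{-\sigma pb},\qquad N_a:=\sum_{b\ge0}\theta_b\mathrm e^{-\sigma\zeta_{a,b}}.$$
The series converge because $\beta\mathrm e^{2r}<1$, and $\{\theta_b\}$ is the geometric distribution with ratio $\beta\mathrm e^{-\sigma p}$. By (4.11) and the first identity in (4.12),
$$\sigma\mathrm e^{z_{i-1-a}-u_j}\le\frac{\sigma\mathrm e^{\sigma(d-pa)}}{ZN_a}.$$
The second identity in (4.12) now yields
$$\sigma\mathrm e^{u_i-u_j}\le\sigma\beta^k+\mathrm e^{\sigma d}\sum_{a=0}^{k-1}\theta_a\frac\sigma{N_a}. \tag{4.13}$$

Regard $\sigma/N_a$ as a function of independent variables $(\mu,\nu)\in[0,r]^2$. It equals $\sigma$ at the origin, and its partial derivatives are
$$N_a^{-2}\sum_{b\geq0}\theta_b(b+2)\mathrm e^{-\sigma\zeta_{a,b}}\qquad\text{and}\qquad-\mathbf 1\{a=0\}\,N_0^{-2}\theta_1\mathrm e^{-\sigma\zeta_{0,1}}.$$
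Uniformly in $p,\mu,\nu\in[0,r]$, the first derivative is bounded, while $\theta_0$, $\theta_1$, and $N_0^{-1}$ are bounded away from zero. Hence there are $K',\kappa'>0$, depending only on $\beta$, such that
$$\sum_{a=0}^{k-1}\theta_a\frac\sigma{N_a}\le\sigma\big(1-\beta^k\mathrm e^{-\sigma pk}\big)+K'\mu-\kappa'\nu .$$

Choose $K_1:=\max\{1,(K'+1)/\kappa'\}$. Since $d\ge pk$, inequality (4.13) gives
$$\sigma\mathrm e^{u_i-u_j}\le\sigma\beta^k\big(1-\mathrm e^{\sigma(d-pk)}\big)+\mathrm e^{\sigma d}(\sigma-\mu)\le\mathrm e^{\sigma d}(\sigma-\mu).$$
Using both values of $\sigma$, we find that $\mathrm e^{-d}(1+\mu)\le\mathrm e^{u_i-u_j}\le\mathrm e^d(1-\mu)$ on $S$. This contradicts $\|u_i-u_j\|=d$. ∎

## 5. Proofs of Theorems 3.2(i) and 3.3

*Proof of Theorem 3.2(i).* Write $\Delta=\Delta_n$. In this proof, $K$ denotes constants depending only on $\beta$. By (4.7),
$$\mathrm e^{u_{n+1}-u_n}=\beta+(1-\beta)\mathrm e^{\lambda(g_n-g)}.$$
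It therefore suffices to prove that $\|u_{n+1}-u_n\|\le KB_\lambda(\Delta,n)$ when $B_\lambda(\Delta,n)$ is small enough.

By (4.9), condition (4.10) always holds with $\ell=\lceil\sqrt n\,\rceil$ and $\rho=2\Delta/\ell$. Lemma 4.3 then gives
$$\|u_{n+1}-u_n\|\le(2+8K_1)\Delta/\sqrt n,$$
provided that the right-hand side is at most $r$. This settles the case $\lambda>0$. It also settles the case $\lambda<0$, $\Delta\le1$, since then $\log(1+\sqrt\Delta)\ge\sqrt\Delta\log2$.

Now let $\lambda<0$ and $\Delta>1$, and put $m:=\lfloor\sqrt{n/(4\Delta)}\rfloor$. If $B_\lambda(\Delta,n)$ is small, then $m\ge2$ and $m^2\ge n/(16\Delta)$. Apply Lemma 4.2 with $W=h$, for which $s^\circ_j\equiv\beta$. For $I=[j,i)\subset[n/2,n]$ with $|I|>m$, it gives
$$\big|\beta\mathrm e^{-(u_i-u_j)/(i-j)}-\beta\big|=|s(I)-\beta|\le\frac{10}m\big(1+\log_2(16\Delta)\big)\le KB_\lambda(\Delta,n).$$
Hence, for small $B_\lambda(\Delta,n)$, condition (4.10) holds with $\ell=m$ and $\rho=KB_\lambda(\Delta,n)$. Since $\nu\ell\le2K_1\sqrt{\Delta/n}\le KB_\lambda(\Delta,n)$, Lemma 4.3 completes the proof. ∎

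*Proof of Theorem 3.3.* Part (i) is Lemma 4.1.

(ii) Let $v^\circ_n=\Phi^nv_0$ and $b_{n,k}=\binom nk\alpha^{n-k}(1-\alpha)^k$. Induction on $n$, using $b_{n+1,k}=\alpha b_{n,k}+(1-\alpha)b_{n,k-1}$, gives
$$\max_{0\le k\le n}b_{n,k}F^kv_0\le v^\circ_n\le\sum_{k=0}^nb_{n,k}F^kv_0 .$$
Both inequalities use monotonicity and homogeneity, and the second also uses subadditivity. The two bounds differ by a factor of at most $n+1$, and $(F^kv_0(x))^{1/k}\to\mathrm e^{\lambda\gamma(x)}$. By the binomial theorem,
$$v^\circ_n(x)^{1/n}\to\alpha+(1-\alpha)\mathrm e^{\lambda\gamma(x)}=:\alpha/s^* .$$

From now on, all functions are evaluated at $x$. Fix $t\in(0,1)$ and let $k=\lceil tn\rceil$. By the last limit, both $s^\circ([n,n+k))$ and $s^\circ((n-k,n])$ tend to $s^*$. By (4.3),
$$s^\circ([n,n+k))-k/n\le s^\circ_n\le s^\circ((n-k,n])+k/n .$$
Letting $n\to\infty$ and then $t\to0$, we obtain $s^\circ_n\to s^*$.

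Now apply Lemma 4.2 with
$$W=V_0,\qquad I=\{n\},\qquad \Delta=1+\sum_{k\le n}\delta_k,\qquad m=\lfloor\sqrt{n/(4\Delta)}\rfloor .$$
Since $\Delta=o(n/(\log n)^2)$, we have $m/\log n\to\infty$, and so $e(I)\to0$. Thus $s_n\to s^*$, and (4.2) gives $g_n(x)\to\gamma(x)$.

(iii) It remains to check that $\gamma(x)$ exists and equals $J^*(x)$. Results of this kind are classical (see Rothblum and Whittle (1982)), and we include the short argument. Restrict the model to the states that are accessible from $x$ under some policy.

We use the following theorem (Lemmens and Nussbaum (2012, Chapter 5)). A continuous, monotone, homogeneous self-map $F$ of a finite-dimensional nonnegative orthant has an eigenvector $w\geq0$, $\max w=1$, with eigenvalue $R:=\lim_n\|F^n1\|^{1/n}$.

Let the stationary policy $f$ attain the maxima in $Fw=Rw$. Let $\pi$ be a policy that, during a fixed initial period, steers from $x$ with positive probability to a state where $w=1$, and that uses $f$ afterwards. Then, for some $c>0$ and all large $n$,
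$$cR^n\le\mathrm E^\pi_x\Big[\mathrm e^{\lambda\sum_{t<n}C(X_t,A_t)}\Big]\le F^n1(x)\le\|F^n1\| .$$
The second inequality holds for every policy. Since $\lambda<0$, it follows that $\gamma(x)=J^*(x)=\lambda^{-1}\log R$. ∎

## 6. Proofs of Theorems 3.2(ii) and 3.1

In this section, constants depend only on $\alpha$. The unfavorable models are random walks on $\mathbb Z$.

**Definition 6.1.** Put
$$(q_{-1},q_0,q_1):=\Big(\frac{1-\alpha}4,\ \alpha+\frac{1-\alpha}4,\ \frac{1-\alpha}2\Big),$$
and fix $r_1>0$ with $q_0\mathrm e^{-r_1}>\alpha$. The model $M_\lambda$ has state space $\mathbb Z$. If $\lambda>0$, its actions are the vectors $a=(a_{-1},a_0,a_1)\in[-r_1,r_1]^3$ with $\sum_jq_ja_j=0$. If $\lambda<0$, its only action is $a=0$. From $x$ the chain moves to $x-1$, $x$, or $x+1$, and the cost and transition law are determined by
$$(1-\alpha)\mathrm e^{\lambda C(x,a)}p_{x,x+j}(a)=q_j\mathrm e^{a_j}-\alpha\mathbf 1\{j=0\},\qquad j=-1,0,1.$$

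This model satisfies Assumption 2.1 and is irreducible under every stationary policy. For $u\in\mathcal B(\mathbb Z)$, define
$$\Lambda u(x):=\begin{cases}\sum_jq_ju(x+j),&\lambda>0,\\[2pt] \log\sum_jq_j\mathrm e^{u(x+j)},&\lambda<0.\end{cases}$$
If the three values $u(x+j)$ differ from one another by at most $r_1$, then
$$\Phi(\mathrm e^u)(x)=\mathrm e^{\Lambda u(x)}. \tag{6.1}$$
This is immediate for $\lambda<0$. For $\lambda>0$, Jensen's inequality gives $\sum_jq_j\mathrm e^{a_j+u(x+j)}\ge\mathrm e^{\Lambda u(x)}$ for every action, with equality for $a_j=\Lambda u(x)-u(x+j)$. Thus a risk-averse controller can cancel the nonlinearity of the transformation exactly. Taking $u=0$ in (6.1) shows that Assumption 2.2 holds with $g=0$ and $h=0$.

The plan is to prescribe the iterates and then read off the cost errors that produce them.

**Lemma 6.1.** *There are constants $r_0,\kappa_0>0$ and $K_0\ge1$ with the following property. Let $n,L\ge1$ be integers, and let $w\in(0,\frac12]$ and $\eta\in\mathbb R$ satisfy*
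$$10^{1-L}nw^2\ge1,\qquad L|\eta|\le r_0 .$$
*Assume also that either $|\eta|\le w$, or $\lambda>0$ and $L=1$. Then there are costs $C_k$ such that, in $M_\lambda$ with $P_k=P$ and $V_0=0$, the following assertions hold.*

(i) *For every $k$, $|\lambda|\,\|C_k-C\|\le K_0|\eta|w$.*

(ii) *If $k\ge2n$ or $|x|>2n$, then $C_k(x,\cdot)=C(x,\cdot)$ and $V_k(x)=0$.*

(iii) *The number $\lambda g_n(0)$ has the sign of $\eta$, and $|\lambda g_n(0)|\ge\kappa_0L|\eta|$.*

(iv) *Each $g_k(0)$ is continuous in $\eta$ and vanishes at $\eta=0$.*

*Proof.* Let $H(p):=(q_1-q_{-1})p$ if $\lambda>0$, and $H(p):=\log\sum_jq_j\mathrm e^{jp}$ if $\lambda<0$. Then $H(0)=0$, $H'(0)>0$, $|H'|\le1$, and $0\le H''\le1$. Since either $H$ is linear or $|\eta|\le w$,
$$H(p+p')-H(p)-H'(p)p'=O(|\eta|w)\qquad\text{when }p'=O(|\eta|). \tag{6.2}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. For $0\le l\le L$, define
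$$p_l:=l\eta,\qquad\tau_l:=10^{-l}n,\qquad U_l(t,x):=p_lx+H(p_l)t,\qquad y_l(t,x):=x+H'(p_l)t,$$
and put
$$\chi_l:=\chi\Big(\frac t{\tau_l}\Big)\chi\Big(\frac{y_l}{w\tau_l}\Big),\qquad u:=\sum_{l=0}^{L-1}\chi_l\,(U_{l+1}-U_l).$$
For $l<L$ we have $w^2\tau_l\ge1$, and hence $w\tau_l\ge2$.

*Step 1: only one cutoff matters at each point.* Call $\{(t+1,x),(t,x-1),(t,x),(t,x+1)\}$ the *stencil* of $(t,x)$, and let $R_l:=\{|t|\le\tau_l,\ |y_l|\le w\tau_l\}$. Suppose that a stencil meets $R_l$, where $1\le l<L$. At all of its points,
$$|t|\le2\tau_l,\qquad|y_l|\le w\tau_l+2\le2w\tau_l,\qquad|y_{l-1}|\le|y_l|+|\eta||t|\le4w\tau_l .$$
Hence $\chi_{l-1}=1$ on the stencil, and by induction $\chi_0=\dots=\chi_{l-1}=1$ there.

It follows that $u=0$ on every stencil that misses $R_0$. On any other stencil,
$$u=U_l+f,\qquad f:=\chi_l\,(U_{l+1}-U_l),$$
where $l<L$ is the largest index for which the stencil meets $R_l$.

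*Step 2: $u$ nearly solves the exact recursion.* Regard $f$ as a function of $t$ and $y=y_l$. By (6.2), $U_{l+1}-U_l=\eta y+c_lt$, with a constant $c_l=O(|\eta|w)$. Differentiation gives
$$f_t=O(|\eta|w),\qquad f_y=O(|\eta|),\qquad f_{yy}=O\Big(\frac{|\eta|}{w\tau_l}\Big)=O(|\eta|w).$$
By Taylor's formula, with $f_y$ evaluated at the center $(t,x)$ of the stencil,
$$\begin{aligned}u(t+1,x)-u(t,x)&=H(p_l)+H'(p_l)f_y+O(|\eta|w),\\ u(t,x\pm1)-u(t,x)&=\pm(p_l+f_y)+O(|\eta|w).\end{aligned}$$
The second line gives $\Lambda u(t,\cdot)(x)-u(t,x)=H(p_l+f_y)+O(|\eta|w)$. By (6.2),
$$u(t+1,x)-\Lambda u(t,\cdot)(x)=O(|\eta|w). \tag{6.3}$$
Moreover, the values of $u$ on any stencil differ by $O(L|\eta|)$.

*Step 3: the data.* Choose $r_0$ so small that these differences are at most $\min\{r_1,\frac12\log(1/\alpha)\}$. Then (6.1) applies, and we may define
$$\xi(t,x):=\log\frac{\mathrm e^{u(t+1,x)-u(t,x)}-\alpha}{\mathrm e^{\Lambda u(t,\cdot)(x)-u(t,x)}-\alpha},\qquad C_k(x,a):=C(x,a)+\frac{\xi(k-n,x)}\lambda .$$
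The numerator and denominator are at least $\sqrt\alpha-\alpha$, so (6.3) gives (i).

By (6.1) and the definition of $\xi$,
$$\mathrm e^{u(t+1,\cdot)}=\alpha\mathrm e^{u(t,\cdot)}+(1-\alpha)\mathrm e^{\xi(t,\cdot)}F(\mathrm e^{u(t,\cdot)}).$$
Since $u(-n,\cdot)=0$, the iterates are $V_k=u(k-n,\cdot)/\lambda$. The function $u$ vanishes when $|t|\ge n$ or $|x|\ge3n/2$. As $n\ge w^{-2}\ge4$, this gives (ii). Assertion (iv) follows from (3.2).

Finally, every $\chi_l$ with $l<L$ equals $1$ at $(0,0)$ and at $(1,0)$. Hence $u(1,0)-u(0,0)=H(L\eta)$. Since $H'(0)>0$, assertion (iii) follows from (3.2), after decreasing $r_0$ if necessary. ∎

*Proof of Theorem 3.2(ii).* Put $\delta:=|\lambda|\varepsilon/K_0$, and choose the parameters of Lemma 6.1 as follows.

- If $\lambda>0$ or $n\delta\le1$, take $L=1$, $w=n^{-1/2}$, and $\eta_0=\min\{r_0,\delta\sqrt n\}$.
- If $\lambda<0$ and $n\delta>1$, take $w=\min\{\frac12,\sqrt\delta\}$, $L=1+\lfloor\log_{10}(nw^2)\rfloor$, and $\eta_0=\min\{w,r_0/L\}$.

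In both cases the lemma applies to every $\eta$ with $|\eta|\le\eta_0$. Since $\eta_0w\le\delta$, it gives $\|C_k-C\|\le\varepsilon$.

In the first case, $L\eta_0=\min\{r_0,\delta\sqrt n\}$, and $\delta\sqrt n\ge B_\lambda(n\delta,n)$. In the second case, $L\eta_0=\min\{r_0,Lw\}$, and either $w=\frac12$ or $Lw\ge\sqrt\delta\max\{1,\log_{10}(n\delta)\}$. Taking $\eta=\eta_0\operatorname{sign}\lambda$, we therefore obtain, for a suitable constant $\kappa>0$,
$$|\lambda|\,g_n(0)\ge\kappa\min\{1,B_\lambda(n|\lambda|\varepsilon,n)\}. \tag{6.4}$$

By Lemma 6.1(ii), the same iterates occur when $\mathbb Z$ is replaced by the cycle $\mathbb Z/6n\mathbb Z$. This is the required finite model. ∎

*Proof of Theorem 3.1.* Suppose that (a) holds. Then $\Delta_n=o(\sqrt n)$ if $\lambda>0$, and $\Delta_n=o(n/(\log n)^2)$ if $\lambda<0$. In both cases $B_\lambda(\Delta_n,n)\to0$, and Theorem 3.2(i) gives (b). By (3.3),
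$$QV_n(x,\psi_n(x))\le V_n(x)+g_n(x)+\varepsilon_n .$$
Hence (2.1) gives $g\le J(\psi_n,\cdot)\le g+\|g_n-g\|+\varepsilon_n$, which proves (c).

Suppose now that (a) fails. Then there are integers $N_i\ge16$, with $N_{i+1}\ge2N_i$, along which $\varepsilon_{N_i}\sqrt{N_i}$ (if $\lambda>0$) or $\varepsilon_{N_i}(\log N_i)^2$ (if $\lambda<0$) is bounded away from zero. Put $n_i:=\lfloor N_i/4\rfloor$. For $n=n_i$ and $\varepsilon=\varepsilon_{N_i}/2$, the right-hand side of (6.4) is at least $|\lambda|c_0$, where $c_0>0$ does not depend on $i$. By Lemma 6.1(iv), we can decrease $|\eta|$ so that the $i$th construction satisfies $\max_kg_k(0)=c_0$ exactly.

In the model $M_\lambda$ with $V_0=0$, run the $i$th construction during the time interval $[N_i-2n_i,N_i)$, and use exact data at all other times. These intervals are disjoint, and each construction starts and ends with the zero function. The resulting data satisfy $\|C_k-C\|\le\varepsilon_k/2$ for all $k$. Moreover, $g_k(0)\le c_0$ for all $k$, with equality infinitely often. Since $g=0$, assertion (b) fails, and the last statement of the theorem is proved.

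To see that (c) fails, add at state $0$ an isolated action $\partial$ that keeps the chain at $0$ and has the exactly known cost $c_0$. The pair $g=0$, $h=0$ still solves the optimality equation. The iterates do not change, because
$$Q_kV_k(0,\partial)=V_k(0)+c_0\ge V_k(0)+g_k(0).$$
At each time $k$ with $g_k(0)=c_0$, increase $C_k(0,a)$ by $\varepsilon_k/2>0$ for all $a\ne\partial$. The iterates are again unchanged, and the data have accuracy $\{\varepsilon_k\}$. Now $\partial$ is the only greedy action at state $0$ at these times. Hence $J(\psi_k,0)=c_0>g$ infinitely often. ∎

**Remark 6.1.** (i) In Sections 4 and 5, the improved bound for $\lambda<0$ uses only the subadditivity of $F$. It therefore also holds for uncontrolled chains with $\lambda>0$. The threshold $n^{-1/2}$ is caused by the optimization.

(ii) Consider the deterministic chain $x\mapsto x+1$ with zero cost. The additive iteration $V_{n+1}=\alpha V_n+(1-\alpha)T_nV_n$ is then the linear recursion of Lemma 6.1 with weights $(0,\alpha,1-\alpha)$. Estimate (6.3) with $L=1$ shows that cost errors of size $c/\sqrt n$ can prevent $T_nV_n-V_n$ from converging. By part (i) of this remark, iteration (3.1) on the same chain tolerates all errors of size $o((\log n)^{-2})$.

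The critical accuracy $n^{-1/2}$ of the risk-averse case coincides with the usual rate of statistical estimation. The data constructed above are adversarial, however. It would be interesting to know whether convergence can fail when the data are empirical averages.
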